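# Limiting Behavior of von Neumann's Algorithm on Ill-Posed Conic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a conic linear system in compact form,

$$(P)\qquad Mx=g,\quad x\in C,\quad \bar u^tx=1 .$$

Epelman and Freund generalized von Neumann's algorithm to such systems and bounded its complexity on well-posed instances. We ask what the algorithm converges to on an ill-posed instance, where (P) and its weak alternative system both have solutions.

Suppose that the instance is ill-posed, $C$ is polyhedral, the oracle returns vertices, $M-g\bar u^t$ has full row rank, and the starting point is interior. We prove that, unless the algorithm reaches an exact solution, its $k$th residual has norm $\Theta(k^{-1/2})$ and the normalized residuals converge to a solution of the weak alternative system at rate $O(k^{-1/2})$. For the second-order cone the normalized residuals can diverge.

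The iterates themselves can diverge even for the nonnegative orthant. We give a rational $3\times7$ matrix with unit columns on which they diverge from an open set of starting points. We also construct a single rational matrix for which it is undecidable, given a rational starting point, whether the iterates converge. Both results hold however the oracle breaks ties.

## 1. Introduction

This paper concerns the system

$$(P)\qquad Mx=g,\quad x\in C,\quad \bar u^tx=1, \tag{1}$$

where $C$ is a closed, pointed convex cone with nonempty interior in a finite-dimensional space, $\bar u\in\operatorname{int}C^*$, and $M$ maps into the Euclidean space $Y=\mathbb R^m$. Put

$$K=\{x\in C:\bar u^tx=1\},\qquad H=\{Mx-g:x\in K\}.$$

The system is feasible when $0\in H$ and *ill-posed* when $0\in\partial H$. In the ill-posed case the weak alternative system

$$(WA)\qquad M^ts-\bar u\,(g^ts)\in C^*,\quad \|s\|=1 \tag{2}$$

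also has a solution. We call such an $s$ a *certificate*: it proves that (P) becomes infeasible when $g$ is replaced by $g-\epsilon s$, for any $\epsilon>0$.

Algorithm GVNA of Epelman and Freund [6] extends to (P) the algorithm of von Neumann analyzed by Dantzig [5]. On a feasible instance its residual after $k$ iterations is $O(k^{-1/2})$, and the residual decreases geometrically if $0\in\operatorname{int}H$. The closing discussion in [6] sets ill-posed instances aside, since termination cannot be guaranteed for them. The algorithm is nevertheless well defined on these instances, which raises two questions:

- Do the normalized residuals converge to a certificate?
- Do the iterates converge to a solution of (P)?

The algorithm is designed to solve (P), so one might expect the second question to have the better answer. For polyhedral cones the reverse is true.

Assume that $C$ is polyhedral and that the oracle returns vertices of $K$. Theorem 4 classifies all runs on feasible instances. A run either ends at an exact solution, or converges linearly with its residuals in the smallest face of $H$ containing $0$, or has residual $\Theta(k^{-1/2})$ and normalized residual within $O(k^{-1/2})$ of a fixed certificate. Theorem 9 shows that convergence to a certificate can fail for the three-dimensional second-order cone.

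The iterates can diverge in von Neumann's original setting, where $K$ is a simplex and the columns of $M$ have unit length. Theorem 7 gives an example with three equations. With at most two equations and least-index tie-breaking this cannot happen (Corollary 5). Our main result, Theorem 12, shows that no algorithm can tell convergent runs from divergent ones, even for one fixed system over the orthant.

Algorithm GVNA is the Frank–Wolfe method with exact line-search for $\|Mx-g\|^2$. The closest earlier work is that of Bolte, Combettes and Pauwels [3], who showed that Frank–Wolfe iterates can diverge regardless of tie-breaking. Their examples use specially constructed smooth convex objectives. Here the objective is a rational quadratic and the domain is a simplex. We know of no earlier tie-independent example of this kind, and of no undecidability result for the method. For comparison, predicting the behavior of the simplex method is PSPACE-complete [7].

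Canon and Cullum [4] proved that zigzagging toward a face forces a nearly worst-case error along a subsequence of iterations. For the present objective, Theorem 4 gives the exact order along the whole sequence. Pang [16] and Peña, Rodríguez and Soheili [17] treat the case $0\in\partial H$ by modifying the algorithm, whereas we leave it unchanged. Halbey et al. [8] study its dynamics on a Euclidean ball in order to bound the rate of convergence from below.

Section 2 rewrites the algorithm in terms of the inverted residual, on which all our proofs rest. Section 3 contains the positive results, Section 4 the two examples, and Section 5 the undecidability theorem. Section 6 discusses what remains open.

## 2. Preliminaries and an Inverted Form of the Algorithm

Throughout, (P) is feasible. Points of $K$ are called *admissible*. Let

$$R=\max_{a\in H}\|a\|,\qquad N=\{s:\langle s,a\rangle\ge0\text{ for all }a\in H\}.$$

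The certificates are the unit vectors of $N$. Our residual has the opposite sign to that of [6], which does not affect the iterates.

**Algorithm GVNA**

- *Data:* $(M,g,x^0)$, with $x^0$ admissible.
- *Iteration $k\ge0$:*
  - **Step 1.** Set $v^k=Mx^k-g$. Stop if $v^k=0$.
  - **Step 2.** Obtain from the oracle a point $p^k\in K$ minimizing $\langle v^k,Mp-g\rangle$. Set $w^k=Mp^k-g$.
  - **Step 3.** Let $\lambda_k$ minimize $\|(1-\lambda)v^k+\lambda w^k\|$ over $[0,1]$. Set $x^{k+1}=(1-\lambda_k)x^k+\lambda_kp^k$.

Feasibility gives $\langle v^k,w^k\rangle\le0$, so the infeasibility tests of [6] never apply and are omitted. For $v^k\ne0$ define

$$s^k=\frac{v^k}{\|v^k\|},\qquad y^k=\frac{v^k}{\|v^k\|^2},\qquad h_k=-\langle y^k,w^k\rangle\ge0 .$$

The *score* of $a\in H$ at $y$ is $-\langle y,a\rangle$. Thus the oracle selects a point of highest score, and that score is $h_k$.

**Lemma 1.** *Suppose $v^k$ and $v^{k+1}$ are nonzero. Drop the index $k$ and write $y^+=y^{k+1}$. Then*

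$$y^+=(1+\beta)y+\alpha w,\qquad \langle y^+,w\rangle=1, \tag{3}$$

*where*

$$\alpha=\frac{1+h}{\|w\|^2-h^2/\|y\|^2},\qquad \beta=\frac{\alpha h}{\|y\|^2}\ge0 . \tag{4}$$

*Moreover,*

$$\|y^+\|^2=\|y\|^2+\alpha(1+h),\qquad 1-\lambda=\frac{(1+\beta)\|y\|^2}{\|y^+\|^2},\qquad \lambda=\frac{\alpha}{\|y^+\|^2}. \tag{5}$$

**Proof:** Since $\langle v,w\rangle\le0$ and the segment $[v,w]$ misses $0$, the vectors $v$ and $w$ are linearly independent. The unconstrained minimizer $\lambda=\langle v,v-w\rangle/\|v-w\|^2$ therefore lies in $(0,1)$. Hence $\langle v^+,v\rangle=\langle v^+,w\rangle=\|v^+\|^2$, that is,

$$\langle y^+,y\rangle=\|y\|^2,\qquad \langle y^+,w\rangle=1 .$$

Expand $y^+$ as in (3). These two equations become $\beta\|y\|^2=\alpha h$ and $\alpha\|w\|^2=1+(1+\beta)h$, which give (4). Taking the inner product of (3) with $y^+$ gives the first identity in (5). The other two follow by comparing coefficients in $y^+=\|y^+\|^2((1-\lambda)v+\lambda w)$. ∎

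Since $\alpha\ge R^{-2}$, we recover the bound of [5, 6] in the form

$$\|y^k\|^2\ge k/R^2. \tag{6}$$

For $w\neq0$, let $P_w$ be the orthogonal projector onto $w^\perp$, and let $T_w(u)=P_wu+w/\|w\|^2$ be the projection onto the hyperplane $\langle\cdot,w\rangle=1$. Then (3) reads $y^+=T_w((1+\beta)y)$. So an iteration is a dilation followed by a step of the relaxation method [1, 14] for the inconsistent inequalities $\langle y,a\rangle\ge1$, $a\in H$. A related duality with the perceptron algorithm is studied in [12].

**Remark 2.** Suppose $Y=L\times\mathbb R$, $y=(u,t)$ with $t>0$, and $0\ne w\in L$. Then $v^+\neq0$, and since $h\le\|w\|\|u\|$,

$$u^+=T_w((1+\beta)u),\qquad t^+=(1+\beta)t,\qquad 0\le\beta\le\frac{h(1+h)}{\|w\|^2t^2}. \tag{7}$$

Suppose that every step of a run has this form, with $w$ drawn from a finite set and $u$ bounded. Then $t_k\to\infty$ by (6). By (5), $\lambda_k\to0$, and as $j\to\infty$, uniformly in $k\ge j$,

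$$\prod_{i=j}^{k-1}(1-\lambda_i)=\frac{t_k}{t_j}\cdot\frac{\|y^j\|^2}{\|y^k\|^2}=(1+o(1))\,\frac{t_j}{t_k}. \tag{8}$$

## 3. Convergence of the Normalized Residuals for Polyhedral Cones

In this section we make the following assumption.

**Assumption 1.** The cone $C$ is polyhedral, and the oracle always returns one of the vertices $p_1,\dots,p_n$ of $K$.

Let $a_i=Mp_i-g$. Let $F$ be the smallest face of $H$ containing $0$, and put $L=\operatorname{span}F$. The origin is in the relative interior of $F$, so $N\subset L^\perp$. Faces of polytopes are exposed, so there is $s^*\in N$ with

$$\langle s^*,a_i\rangle\ge1\quad\text{whenever }a_i\notin F. \tag{9}$$

Put $D(y)=\operatorname{dist}(y,N)$. There is $\sigma\in(0,R]$ such that

$$\sigma D(y)\le\max_i\,(-\langle y,a_i\rangle)\le R\,D(y)\quad\text{for all }y. \tag{10}$$

The left inequality is Hoffman's error bound [10], and the right one follows from Cauchy–Schwarz. Finally, put

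$$\Pi_k=\prod_{j<k}(1+\beta_j),\qquad \gamma_k=\frac{\alpha_k}{1+\beta_k}.$$

By (3),

$$\frac{y^{k+1}}{\Pi_{k+1}}=\frac{y^k+\gamma_kw^k}{\Pi_k},\qquad h_k\le\gamma_k\|w^k\|^2\le h_k+1. \tag{11}$$

In this section $c$ denotes positive constants that may depend on the instance and the run, but not on iteration indices. The same applies to $O(\cdot)$ and $\Theta(\cdot)$.

The first lemma plays the role that the cycling theorem [2] plays for the perceptron.

**Lemma 3.** *If the run is infinite and $v^k\notin F$ for some $k$, then $D(y^k)$ and $h_k$ are bounded.*

**Proof:** Let $\nu$ be the point of $N$ nearest to $y=y^k$. Since $\langle\nu,w\rangle\ge0$, (11) gives

$$D(y+\gamma w)^2\le\|y+\gamma w-\nu\|^2\le D(y)^2-\gamma(h-1).$$

If $h\ge2$, then $\gamma(h-1)\ge h^2/(2R^2)$. By (10), $D(y+\gamma w)\le qD(y)$, where $q=(1-\sigma^2/(2R^2))^{1/2}<1$.

If $h<2$, then $D(y+\gamma w)\le2/\sigma+3/\|w\|\le c$, because $w$ is one of finitely many nonzero vectors. In both cases,

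$$D(y^{k+1})\le(1+\beta_k)\max\{qD(y^k),\,c\}. \tag{12}$$

Equivalently, $d_k=D(y^k)/\Pi_k$ satisfies $d_{k+1}\le\max\{qd_k,\,c/\Pi_k\}$. In particular $d_k$ is bounded, which settles the case of bounded $\Pi_k$.

Suppose $\Pi_k\to\infty$. Then $d_k\to0$. By (11), $\langle s^*,y^k\rangle/\Pi_k$ is nondecreasing, and by (9) it is positive once $v^k\notin F$. Thus $\Pi_k\le c\|y^k\|$, and $h_k/\|y^k\|\le c\,d_k\to0$. Formulas (4) and (6) now give $\beta_k\to0$. Eventually $(1+\beta_k)q\le1$, so (12) bounds $D(y^k)$. The bound on $h_k$ follows from (10). ∎

**Theorem 4.** *Suppose (P) is feasible and Assumption 1 holds. Every run of GVNA satisfies exactly one of the following.*

*(a) It stops at a solution of (P).*

*(b) It is infinite and all residuals lie in $F$. In this case $x^k$ converges linearly to a solution of (P).*

*(c) It is infinite and some residual lies outside $F$. In this case there is a certificate $s^\infty$ such that*

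$$\|v^k\|=\Theta(k^{-1/2}),\qquad \|s^k-s^\infty\|=O(k^{-1/2}),$$

*and the number of $j\in[k,2k]$ with $w^j\notin F$ is bounded independently of $k$.*

*If (P) is ill-posed, $M-g\bar u^t$ has full row rank, and $x^0\in\operatorname{int}C$, then (b) does not occur. If in addition no vertex of $K$ solves (P), then (c) holds.*

**Proof:** Consider case (b). For some $r>0$, the face $F$ contains the ball of radius $r$ about $0$ in $L$. Hence $h_k\ge r\|y^k\|$ and $\|w^k\|\ge r$. By (4) and (5),

$$\|y^{k+1}\|^2\ge(1+r^2/R^2)\|y^k\|^2,$$

which is the linear convergence argument of [6] applied within $L$. Also $\lambda_k\le\|v^k\|/\|v^k-w^k\|\le\|v^k\|/r$. The steps are thus bounded by a geometric sequence, and $x^k$ converges linearly.

Consider case (c). By Lemma 3, (4) and (6), both $\alpha_k$ and $\gamma_k$ lie between positive constants. Then (5) gives $\|y^k\|^2=\Theta(k)$.

Let $Q$ be the orthogonal projector onto $L^\perp$. Since $N\subset L^\perp$,

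$$\|y^l-Qy^l\|\le D(y^l)\le c\quad\text{for all }l. \tag{13}$$

Fix $k$, and let $\nu$ be the point of $N$ nearest to $y^k$. For $l\ge k$ put

$$z^l=\frac{\Pi_k}{\Pi_l}Qy^l,\qquad \omega_l=\frac{\Pi_k}{\Pi_l}\gamma_l\le c,\qquad \Omega_l=\sum_{k\le j<l,\ w^j\notin F}\omega_j .$$

By (11), $z^{l+1}=z^l+\omega_lQw^l$, so $z^l$ moves only when $w^l\notin F$. We bound $\Omega_l$ by comparing linear and quadratic growth, as in Novikoff's perceptron proof [15].

We have $\|z^k-\nu\|\le c$. Since $\langle y^l,w^l\rangle\le0\le\langle\nu,w^l\rangle$, (13) gives $\langle z^l-\nu,Qw^l\rangle\le c$. Each move therefore increases $\|z^l-\nu\|^2$ by at most $c\,\omega_l$, and

$$\|z^l-\nu\|^2\le c(1+\Omega_l).$$

On the other hand, (9) gives

$$\Omega_l\le\langle s^*,z^l-z^k\rangle\le c\sqrt{1+\Omega_l}.$$

Hence $\Omega_l\le c$, uniformly in $k$ and $l$. Together with (13), this yields

$$\Big\|\frac{\Pi_k}{\Pi_l}\,y^l-y^k\Big\|\le c\qquad(l\ge k). \tag{14}$$

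Normalizing both vectors gives $\|s^l-s^k\|\le2c/\|y^k\|$. Thus $s^k$ converges at the stated rate. Its limit lies in $N$ because $D(s^k)\le c/\|y^k\|$.

Fixing one large $k$ in (14) shows that $\Pi_l=\Theta(\|y^l\|)=\Theta(\sqrt l)$. Consequently $\omega_j\ge1/c$ for $k\le j\le2k$. The bound on $\Omega_{2k+1}$ then bounds the number of these $j$ with $w^j\notin F$.

For the last statements, the rank condition and $0\in H$ imply that $H$ has nonempty interior. An interior starting point gives $v^0\in\operatorname{int}H$, while $F\subset\partial H$. This excludes (b). If no $a_i$ is zero, then $\lambda_k<1$ at every step. So $\langle s^*,v^k\rangle$ stays positive, which excludes (a). ∎

**Corollary 5.** *Suppose (P) is feasible, Assumption 1 holds, and the oracle breaks ties by least index. If $m\le2$ or $\dim F\le1$, then the iterates converge.*

**Proof:** Only case (c) needs attention. There $F$ is a proper face, so $\dim F\le1$ under either hypothesis. Since all $w^j$ are nonzero and some lie in $F$, the face $F$ is a segment.

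Call $j\ge1$ *regular* if $w^{j-1},w^j\in F$. For such $j$ we have $\langle y^j,w^{j-1}\rangle=1$, so the score is not constant on $F$, and $w^j$ is an endpoint of $F$. By the tie-breaking rule, $p^j$ is one of two fixed vertices of $K$. From (5),

$$x^k=\frac{\Pi_k}{\|y^k\|^2}\Big(\|y^0\|^2x^0+\sum_{j<k}\frac{\alpha_j}{\Pi_{j+1}}\,p^j\Big).$$

The leading factor tends to zero. The coefficients $\alpha_j/\Pi_{j+1}=O(j^{-1/2})$ are summable over the irregular indices, because each interval $[j,2j]$ contains boundedly many of them. Every limit point of $x^k$ therefore lies on the segment joining the two vertices. That segment contains exactly one solution of (P). ∎

For the general system $Ax=b$, $x\in C_X$, algorithm ICLS of [6] applies GVNA with $M=[-b\ \ A]$, $g=0$ and $C=\mathbb R_+\times C_X$. The data $(A,b)$ are ill-posed if they can be approximated both by feasible and by infeasible data.

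**Corollary 6.** *Suppose $(A,b)$ is ill-posed, $[-b\ \ A]$ has full row rank, Assumption 1 holds, and the starting point is interior. Then ICLS either reaches a zero residual, or its normalized residuals converge at rate $O(k^{-1/2})$ to a unit vector $s$ with $A^ts\in C_X^*$ and $b^ts\le0$.*

**Proof:** The conditions $0\notin H$ and $0\in\operatorname{int}H$ both persist under small changes of the data. The first implies infeasibility. The second gives $Az-\theta b=b$ for some $(\theta,z)\in C$, so that $z/(1+\theta)$ is feasible. Ill-posedness therefore forces $0\in\partial H$, and Theorem 4 applies. ∎

## 4. Two Systems on Which Convergence Fails

### 4.1. Divergence of the Iterates for the Nonnegative Orthant

Let $C=\mathbb R^7_+$, $\bar u=(1,\dots,1)^t$, $g=0$, and

$$M=\begin{pmatrix}1&-1&0&0&-3/5&4/5&0\\0&0&1&-1&-4/5&3/5&0\\0&0&0&0&0&0&1\end{pmatrix}. \tag{15}$$

The columns $a_1,\dots,a_7$ have unit length. The system is ill-posed, with certificate $(0,0,1)$.

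**Theorem 7.** *Run GVNA on (15), with any vertex oracle, from any admissible point sufficiently close to*

$$10^{-5}\,(49504,\ 49494,\ 2,\ 0,\ 0,\ 0,\ 1000).$$

*The set of limit points of the iterates is the segment*

$$\Big\{\tfrac12\,(f,\ f,\ 1-f,\ 1-f,\ 0,\ 0,\ 0):\ \tfrac27\le f\le\tfrac57\Big\}.$$

**Proof:** Write $y=(u,t)\in\mathbb R^2\times\mathbb R$. At the displayed point, $y^0=(1,\,0.2,\,100)/1.000104$. We may therefore assume that $\|u^0-(1,0.2)\|<0.01$ and $t_0>99$. As long as $\|u\|\le2$ and one of $a_1,\dots,a_6$ is selected, (7) applies with

$$\beta\le6/t^2<10^{-3}.$$

The column $a_7$ has negative score and is never selected. The first step selects $a_2$ and produces $u=(-1,z)$ with $z$ close to $1/5$.

Call $u=(\pm1,z)$ with $0<z<1$ a *horizontal* state.

- At $(-1,z)$, the column $a_1$ has score $1$ and every other column has a smaller score.
- At $(1,z)$, the columns $a_2$ and $a_5$ have scores $1$ and $(3+4z)/5$. Every other score is below $1$.

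A step with $a_1$ or $a_2$ reverses the first coordinate and multiplies both $z$ and $t$ by $1+\beta$. The algorithm thus alternates between these columns while $z<1/2$, keeping $z/t$ constant. By (6) this cannot continue forever. Hence $a_5$ is eventually selected, at a state $(1,z)$ with

$$\tfrac12\le z\le\tfrac12(1+10^{-3})^2 .$$

This range covers either resolution of a tie. The step with $a_5$ produces

$$u^+=(1+\beta)\,\frac{4-3z}{5}\,\Big(\frac45,-\frac35\Big)+\Big(-\frac35,-\frac45\Big),$$

which is within $10^{-3}$ of $(-1/5,-11/10)$. At that point $a_3$ has score $1.1$ and the next highest score is $0.82$. So $a_3$ is selected, and the state becomes $(-z',1)$ with $|z'-1/5|\le2\cdot10^{-3}$.

The reflection $(u_1,u_2)\mapsto(-u_2,-u_1)$ permutes the columns. It exchanges horizontal states with the *vertical* states $(-z,\pm1)$. The same argument therefore gives a vertical phase using $a_3,a_4$, followed by a two-step switch, beginning with $a_6$, to a horizontal state. By induction the phases alternate forever, with $\|u\|\le2$ throughout.

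Since $t\to\infty$, we have $\beta\to0$. The phases begin at $z=1/5+o(1)$ and end at $z=1/2+o(1)$, so each multiplies $t$ by $5/2+o(1)$. Let $f=x_1+x_2$. By (8), a horizontal phase multiplies $1-f$ by $2/5+o(1)$, and a vertical phase multiplies $f$ by $2/5+o(1)$. The switches change $x$ by $o(1)$.

The values of $f$ at the ends of consecutive horizontal phases thus satisfy

$$f_{\rm new}=\tfrac35+\tfrac4{25}f_{\rm old}+o(1).$$

They tend to $5/7$, and the values at the ends of vertical phases tend to $2/7$. Within a phase $f$ is monotone and its increments tend to zero. Its limit points therefore fill $[2/7,5/7]$.

Each phase multiplies $x_5+x_6+x_7$ by $2/5+o(1)$, and each switch adds $o(1)$, so this sum tends to zero. Finally, $Mx^k\to0$ gives $x_1-x_2\to0$ and $x_3-x_4\to0$. ∎

**Remark 8.** In case (c) of Theorem 4, $O(\log k)$ of the first $k$ steps select a point outside $F$. This order is attained. Take the four columns $(\pm1,0,0)$, $a=-(14,2,0)/15$ and $10^{-5}(10,2,1000)$, and start at the last one. Horizontal phases proceed as above, and $a$ has score $(14+2z)/15$ at $(1,z)$. Since $T_a(1,1/2)=(-11/10,1/5)$, selecting $a$ starts a new horizontal phase. Thus $a$ is selected once each time $t$ grows by a factor $5/2+o(1)$. It lies outside $F$, as the vector $(0,-1,1)\in N$ shows.

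### 4.2. Divergence of the Normalized Residuals for the Second-Order Cone

Let $C=\{x\in\mathbb R^3:\|(x_1,x_2)\|\le x_3\}$, $\bar u=(0,0,1)^t$, $Mx=(x_1,\,x_2+x_3)$ and $g=0$. Then $H$ is the unit disc centered at $(0,1)$. The system has exactly one solution and exactly one certificate, and the oracle's answer is always unique.

**Theorem 9.** *For this system there is an infinite run of GVNA whose normalized residuals do not converge.*

**Proof:** Write $v=\rho(\sin\varphi,\cos\varphi)$, with $\rho>0$ and $|\varphi|<\pi/2$. The oracle gives $w=(-\sin\varphi,\,1-\cos\varphi)$. If $\varphi=0$, the next residual is zero. Otherwise Lemma 1 gives

$$\varphi^+=\varphi-\theta,\qquad \rho^+=\rho\cos\theta,\qquad \theta=\arctan\frac{\rho+1-\cos\varphi}{\sin\varphi}. \tag{16}$$

For $0<|\varphi|\le\pi/2$ this map extends continuously to $\rho=0$, where it halves $\varphi$.

The angles $\varphi_j$ cannot keep one strict sign forever. If they did from index $k$ on, then $\sum_{j\ge k}|\theta_j|\le|\varphi_k|<\pi/2$. This would give $\prod_j\cos\theta_j>0$, contradicting $\rho_j\to0$.

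Consider the initial residuals $v^0=(p,1)$, $p\in[0,1]$. For a nondegenerate compact interval $I\subset[0,1]$, call $(I,k)$ *good* if $\varphi_0,\dots,\varphi_{k-1}$ do not vanish on $I$ and $\varphi_k$ vanishes at exactly one point of $I$, which is an endpoint. The pair $([0,1],0)$ is good.

Let $(I,k)$ be good, with zero $p_*$. By (16), $|\varphi_{k+1}|\to\pi/2$ and $\rho_{k+1}\to0$ as $p\to p_*$. Shrink $I$ toward $p_*$ so that $|\varphi_{k+1}|\ge1$ on $J=I\setminus\{p_*\}$. The sign of $\varphi_{k+1}$ is constant on $J$, say positive.

Let $k'>k+1$ be the first index for which $\varphi_{k'}\le0$ somewhere on $J$. Such an index exists because no orbit keeps its sign. The function $\varphi_{k'}$ is continuous on $J$ and tends to $\pi/2^{k'-k}>0$ at $p_*$. It therefore has a zero nearest to $p_*$. A short interval $I'\subset J$ ending at this zero, on the side of $p_*$, gives a good pair $(I',k')$ with $|\varphi_{k+1}|\ge1$ on $I'$.

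Repeating the construction produces nested compact intervals. A point common to all of them gives an infinite run in which $|\varphi_k|\ge1$ infinitely often. Since $\varphi_k$ also changes sign infinitely often, it has no limit. ∎

## 5. Undecidability of the Convergence of the Iterates

In Theorem 7, a coordinate untouched by the selected columns grows in proportion to $t$ until it triggers a new column. It acts as a timer. We now use six such timers to simulate a computation. Simulation by piecewise affine maps [11] and the storage of counters in clocks [9] are established ideas, and the automaton below also resembles the folklore "Waterfall Model" of computation. The task here is to realize it using only the oracle and the line-search of GVNA.

A *two-counter machine* is a finite program acting on two nonnegative integers. Each instruction increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. By Minsky's theorem [13], there is a fixed such machine for which it is undecidable, given $n$, whether it halts from the counter values $(n,0)$. Fix this machine.

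### 5.1. An Automaton with Six Timers

The automaton has a finite set of states, a current time $\tau^\circ$, and six deadlines $T_i\in\mathbb Z+i/6$, $i=1,\dots,6$, all later than $\tau^\circ$. A *round* has two parts.

1. The timer $i$ with the earliest deadline *fires*: $\tau^\circ$ advances to $T_i$, and then $T_i$ increases by $1$.
2. Depending on its state and on $i$, the automaton changes state. If $i\in\{3,4,5\}$, it may also *postpone* one timer $j\in\{1,2\}$, increasing $T_j$ by $1$.

At an integer time $\tau^\circ$, we represent the counter values $n_1,n_2$ by

$$T_i=\tau^\circ+n_i+i/6,\qquad\text{where } n_3=\dots=n_6=0 .$$

During the next unit of time, timer $i\in\{1,2\}$ fires exactly when $n_i=0$, and then timers $3,4,5,6$ fire in order. Without postponements, each $n_i$ would become $\max\{n_i-1,0\}$. When timer 3 fires, the automaton knows which counters were zero. Its three available postponements suffice to produce the counter values required by the current instruction.

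The automaton therefore simulates one instruction per unit of time, starting at time $0$, and enters a halting state if the machine halts. The counters grow by at most one per instruction, so on input $n$ we always have

$$T_j-\tau^\circ\le\tau^\circ+n+3. \tag{17}$$

Let the state record the last timer fired, initially 6. Consecutive rounds then have different states. Call a state *dirty* if its last timer is $i\in\{3,4,5\}$, and let its only *exit* be $i+1$. Every other nonhalting state has exits $1,2,3$. The next timer to fire is always an exit of the current state.

### 5.2. Construction of the Matrix

Let $L=E\oplus\mathbb R^6$ and $Y=L\times\mathbb R$, where $E=\mathbb R^d$ and $d$ is large. Let $f_1,\dots,f_6$ be the coordinate vectors of $\mathbb R^6$. We choose the following rational unit vectors in $L$, called *sites*.

- For each nonhalting state $q$, choose a cycle of $d+1$ affinely independent sites in $E$. One of them is marked $b_q$.
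- For the halting state $q$, choose a cycle of $d+7$ affinely independent sites in $L$. One of them is marked $b_q$.
- For each nonhalting state and each of its exits, reserve four coordinate vectors $e_1,\dots,e_4$ of $E$ for that pair alone, and let $g_l=e_l$. If the corresponding round postpones timer $j$, use instead the *tilted* site $g_3=(4e_3+3f_j)/5$.

We require each cycle site to have inner product less than $1/10$ in absolute value with every other site. There are $O(d)$ sites, so independent uniform points on the relevant spheres meet all requirements with probability tending to one as $d\to\infty$. The requirements are open conditions and rational points are dense on these spheres, so a rational choice exists.

For points $p,p'$ with $\langle p',p'-p\rangle>0$, define the *arc*

$$a(p,p')=\frac{p'-p}{\langle p',p'-p\rangle}.$$

For $w=a(p,p')$ and any $\xi$,

$$T_w(p+\xi)=p'+P_w\xi. \tag{18}$$

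If $\|p\|=\|p'\|$, the score of $w$ at $p$ is exactly $1$.

Put $\mu=73/100$. Take small rationals $0<\delta'\le\delta$, to be specified below, and set $\delta_1=\delta_2=\delta'$ and $\delta_3=\dots=\delta_6=\delta$. We require that

$$\ell_i=\big(1+(1-\mu^2)\delta_i^2\big)^{1/2}$$

be rational. Arbitrarily small choices exist, because rational points are dense on the conic $\ell^2-(1-\mu^2)\delta^2=1$.

The columns of $M$ are the following.

1. The arcs joining consecutive sites of each cycle.
2. For each state $q$ and exit $i$, with successor state $q'$, the *exit arc* $a(b_q+\delta_if_i,\ \ell_ig_1+\mu\delta_if_i)$ and the four arcs
$$a(\ell_ig_1,g_2),\qquad a(g_2,g_3),\qquad a(g_3,g_4),\qquad a(g_4,b_{q'}).$$
3. The vectors $\pm e/10$ for each coordinate vector $e$ of $L$, and the vector $(0,1)\in L\times\mathbb R$.

We regard the exit arc as leaving $b_q$, and $a(\ell_ig_1,g_2)$ as leaving $g_1$. The system is $Mx=0$ on the standard simplex. It is feasible and has the certificate $(0,1)$, so it is ill-posed.

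Consider the limit $\delta=0$, in which all arcs join sites. An arc leaving a site $p$ has score $1$ at $p$. Two distinct tilted sites have inner product $0$ or $9/25$, and no arc joins two tilted sites. Any other arc therefore has score at most $(0.36+0.1)/0.9<0.6$ at $p$. By continuity, we can fix $\delta$ so small that, for every $\delta'\le\delta$, all arcs have norm at most $2$ and:

**(S)** If $y=(u,t)$, $t>0$, and $u$ is within $10\delta$ of a site, then the oracle selects an arc leaving that site.

Now let $u=b_q+\xi+\sum_l r_lf_l$, with $q$ nonhalting and $\xi\in E$. The endpoints of an exit arc have equal norms. Consequently,

$$\text{score of exit arc }i\ -\ \text{score of cycle arc}=\kappa_{q,i}(r_i-\delta_i)+\eta,\qquad|\eta|\le4\|\xi\|, \tag{19}$$

where $-\kappa_{q,i}<0$ is the $f_i$-coordinate of the exit arc. For $i\ge3$, the number $\kappa_{q,i}$ does not depend on $\delta'$. We fix $\delta'$ so that

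$$12\delta'<\kappa_{q,i}\,\delta\,(1-\mu^{1/20})\quad\text{for all exits }i\ge3. \tag{20}$$

This completes the definition of $M$. From now on, all constants depend only on $M$.

### 5.3. Analysis of the Run

Write $y=(u,t)$, and define the *clock* $\tau$ by $t=t_0\mu^{-\tau}$. While (S) applies, (7) shows that

$$u^+=T_w(u)+O(t^{-2}),\qquad 0\le\tau^+-\tau=O(t^{-2}). \tag{21}$$

In a nonhalting cycle, write $u=p+\xi+\sum_i r_if_i$, where $p$ is the current site and $\xi\in E$. In the halting cycle, write $u=p+\xi$ with $\xi\in L$.

**Lemma 10.** *There is $\theta\in(0,1)$ with the following property. Suppose the algorithm takes $s$ consecutive steps along a cycle, each starting within $10\delta$ of the current site. If the initial values are $\xi_*$ and $t_*$, then after these steps*

$$\|\xi\|\le\theta^{\lfloor s/(d+7)\rfloor}\|\xi_*\|+O(t_*^{-2}).$$

**Proof:** By (18) and (21), each step gives $\xi^+=P_w\xi+O(t_*^{-2})$. The arcs of the cycle span the space containing $\xi$, by affine independence. A product of orthogonal projectors preserves the norm of a vector only if every factor fixes that vector. The product around the cycle therefore has norm less than one on this space. Summing the errors as a geometric series gives the bound. ∎

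Arcs of a nonhalting cycle lie in $E$, so they multiply each $r_i$ and $t$ by the same factor. For $r_i>0$, define the *actual deadline* $\tilde T_i$ by

$$r_i=\delta_i\,\mu^{\tilde T_i-\tau}. \tag{22}$$

It remains constant along such a cycle.

Fix positive rationals $\rho_i$ with $|\log_\mu\rho_i-i/6|\le1/60$. Given the input $n$, put $n_1=n$ and $n_i=0$ for $i>1$. With $q_0$ the initial state, set

$$y^0=\Big(b_{q_0}+\sum_i\delta_i\mu^{n_i}\rho_if_i,\ \ t_0\Big),\qquad t_0=c_0\mu^{-n}, \tag{23}$$

where $c_0$ is a large integer independent of $n$. The residual $v^0=y^0/\|y^0\|^2$ is small and has positive last coordinate. It thus lies in the interior of the convex hull of the columns in item 3, and hence in $\operatorname{int}H$. Linear programming yields a strictly positive rational admissible $x^0$ with $Mx^0=v^0$.

**Lemma 11.** *If $c_0$ is sufficiently large, then for every $n$ and every vertex oracle the run from (23) follows the automaton. In each round it traverses the cycle of the current state while $\tau$ advances by at least $1/20$, and then takes the five arcs belonging to the timer that fires. If the automaton halts, the run remains in the halting cycle forever. Throughout, $u$ is bounded.*

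**Proof:** At the start of a round in a nonhalting state $q$, put $\varepsilon=t^{-2}$. We prove by induction that, for a fixed constant $c_1$:

(i) $u=b_q+\xi+\sum_i r_if_i$, with $\xi\in E$ and all $r_i>0$;

(ii) $\|\xi\|\le\delta'+c_1\varepsilon$ if $q$ is dirty, and $\|\xi\|\le c_1\varepsilon$ otherwise;

(iii) $\Delta:=\max\{|\tau-\tau^\circ|,\ \max_i|\tilde T_i-T_i|\}\le1/30$.

Initially $\xi=0$ and $\Delta\le1/60$. We take $c_0$ large enough that $c_1\varepsilon\le\delta'$.

*Waiting.* Let $i$ be the next timer to fire in the automaton. By (iii), $\tilde T_i$ exceeds the present clock value by at least $1/10$ and at most $2$. Every other actual deadline is at least $1/10$ later than $\tilde T_i$.

While the run stays in the cycle and $\tau\le\tilde T_i+1/20$, Lemma 10 gives $\|\xi\|\le3\delta'$, and (22) gives $r_l\le1.1\delta$ for all $l$. The distance to the current site is then less than $6\delta$, so (S) applies. The run can leave the cycle only at $b_q$.

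No exit is taken while $\tau\le\tilde T_i-1/20$. For a dirty state this follows from (19) and (20), since its only exit is at least $4$. For any other state, Lemma 10 gives $\|\xi\|\le c_1\varepsilon+O(\varepsilon)$, so (19) is negative when $c_0$ is large.

By (21), reaching the clock value $\tilde T_i-1/20$ takes at least a constant multiple of $1/\varepsilon$ steps. From then on, Lemma 10 and the initial bound $\|\xi\|\le2\delta'$ give $\|\xi\|=O(\varepsilon)$, with a constant independent of $c_1$.

The clock is unbounded by (6), and it advances by $O(\varepsilon)$ between visits to $b_q$. By (19) and (22), exit $i$ loses to the cycle arc until $\tau=\tilde T_i-O(\varepsilon)$ and beats it from $\tau=\tilde T_i+O(\varepsilon)$ on. All other exits lose throughout this period. Exit $i$ is therefore taken, at a point where

$$\tau=\tilde T_i+O(\varepsilon),\qquad u=b_q+\delta_if_i+\sum_{l\ne i}r_lf_l+O(\varepsilon).$$

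*Transition.* By (18) and (21), the exit arc and the next arc lead to

$$u=g_2+\mu\delta_if_i+\sum_{l\ne i}r_lf_l+O(\varepsilon).$$

Projectors do not increase norms, so (S) forces this next arc and the remaining three. If there is no postponement, these three arcs carry $g_2$ to $b_{q'}$. For nonhalting $q'$ they lie in $E$, and they leave the other terms unchanged up to $O(\varepsilon)$.

If timer $j$ is postponed, the only difference concerns the term $r_jf_j$. The sites $g_2,g_3,g_4$ are orthonormal and $\langle f_j,g_3\rangle=3/5$, so

$$P_{g_4-g_3}P_{g_3-g_2}f_j=f_j-\tfrac3{10}(g_3-g_2)+\tfrac3{20}(g_4-g_3).$$

The $f_j$-coordinate of this vector is $1-\frac9{20}\cdot\frac35=\mu$. Its remaining part lies in $E$ and has norm at most one. Thus, for nonhalting $q'$, the coordinate $r_j$ becomes $\mu r_j+O(\varepsilon)$, and the new $\xi$ has norm at most $\delta'+O(\varepsilon)$. A postponement always leads to a dirty state, and $t$ grows by a bounded factor during a round. Hence (ii) is restored for a suitable $c_1$.

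*Accumulation of errors.* The actual deadline of the fired timer increases by $1+O(\varepsilon)$. A timer that is neither fired nor postponed keeps its actual deadline exactly, because its coordinate is orthogonal to all arcs used.

For a postponed timer, (17), (22) and (iii) give $r_j\ge\delta'\mu^{\tau^\circ+n+4}$, where $\tau^\circ$ is taken at the start of the round. Since $\varepsilon=O(t_0^{-2}\mu^{2\tau^\circ})$, the relative error in $r_j$ is

$$O(\varepsilon/r_j)=O(t_0^{-2}\mu^{\tau^\circ-n})=O(c_0^{-2}\mu^{\tau^\circ}).$$

So $r_j$ remains positive, and $\Delta$ increases by $O(c_0^{-2}\mu^{\tau^\circ})$ in the round. Successive values of $\tau^\circ$ differ by at least $1/6$. The total increase over all rounds is therefore $O(c_0^{-2})$, which is at most $1/60$ for large $c_0$. This completes the induction.

Finally, if $q'$ is the halting state, the same transition ends within $7\delta$ of $b_{q'}$. Lemma 10 and (S) then keep the run in the halting cycle. ∎

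**Theorem 12.** *There is a rational matrix $M$ such that the system $Mx=0$, $x\ge0$, $\sum_ix_i=1$ is ill-posed and the following problem is undecidable: given a strictly positive rational admissible point $x^0$, determine whether the iterates of GVNA from $x^0$ converge. This holds for every vertex oracle, however it breaks ties.*

**Proof:** The starting point defined by (23) is computable from $n$. We show that its iterates converge exactly when the machine halts on $n$. By Lemma 11, Remark 2 applies to the run.

Suppose the machine halts. By (8), the weights of all columns outside the halting cycle tend to zero. The $d+7$ arcs of that cycle span $L$, which has dimension $d+6$, so their linear dependencies form a line. At most one admissible solution is supported on them. Every limit point of $x^k$ is such a solution, so $x^k$ converges.

Suppose the machine does not halt. Some state $q$ occurs infinitely often. Let $f^k$ be the total weight that $x^k$ places on the arcs of its cycle. By (8) and Lemma 11, each stay in that cycle multiplies $1-f^k$ by at most $\mu^{1/20}+o(1)$. The following round uses a different cycle, and the stay there multiplies $f^k$ by at most $\mu^{1/20}+o(1)$. A limit of $f^k$ would have to equal both $1$ and $0$. Hence $x^k$ diverges. ∎

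## 6. Discussion

**Residuals and iterates.** All runs in Theorems 7 and 12 fall under case (c) of Theorem 4. Their residuals have order $k^{-1/2}$, their normalized residuals converge, and every limit point of their iterates solves (P). These properties therefore do not distinguish convergent iterates from divergent ones. By Theorem 12, neither does any algorithmically checkable criterion on the data and the starting point.

**General cones.** A weaker conclusion about certificates holds without Assumption 1. Let $\epsilon_k=h_k/\|y^k\|$ be the largest violation by $s^k$ of the inequalities defining $N$. Lemma 1 gives $\|y^{k+1}\|^2\ge(1+\epsilon_k^2/R^2)\|y^k\|^2$. If $\ln(1/\|v^k\|)=o(k)$, the averages of $\epsilon_k^2$ therefore tend to zero, and some subsequence of $s^k$ converges to a certificate.

**Open questions.** The matrix in Theorem 12 has many rows, and its columns are not normalized. We do not know the least number of equations for which convergence is undecidable, or whether unit columns suffice. Theorem 9 establishes the existence of a divergent run for the second-order cone, but it does not determine whether divergence occurs from almost every starting point.
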